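# A SHORT PROOF OF THE OPTIMAL RATE FOR POISSON DEMIXING ON A BOUNDED INTERVAL

Claude

*Autonomous unpublished manuscript*

A mixing density on a known bounded interval $[a,b]$ is to be estimated from $n$ independent observations of the corresponding Poisson mixture. Hengartner (1997) proved that a single orthonormal polynomial estimator has mean integrated squared error (MISE) of order at most $(\log n/\log\log n)^{-2\nu}$ on Sobolev balls of integer order $\nu\ge1$ and on Hölder balls of order $\nu>0$. He also proved that this rate is optimal on the Sobolev balls. We give a short, elementary proof of both statements.

The lower bound uses only a smooth bump function and a count of linear equations. The same argument applies to Hölder balls of every order $\nu>0$, for which Hengartner conjectured that the rate is optimal.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

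*Key words and phrases.* Mixing density, Poisson distribution, minimax rate, Legendre polynomials, adaptation.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent copies of a count $X$ with

$$P_f[X=k]=\pi_k(f)=\frac1{k!}\int_a^b t^ke^{-t}f(t)\,dt,\qquad k=0,1,\dots, \tag{1}$$

and that the probability density $f$ is to be recovered. The law of $X$ determines $f$ [Teicher (1961)], but estimators converge slowly. The relevant scale is

$$\ell_n=\frac{\log n}{\log\log n},\qquad\text{which satisfies}\qquad n=(\log n)^{\ell_n}\quad(n\ge3). \tag{2}$$

Zhang (1995) and Loh and Zhang (1996) analyzed kernel estimators. For Hölder smoothness $\nu$, their work places the minimax MISE between the orders $(\log n)^{-2\nu}$ and $\ell_n^{-2\nu}$. Hengartner (1997, Theorems 2.3 and 3.1) showed that a polynomial estimator of degree $\ell_n$ attains the rate $\ell_n^{-2\nu}$ on Sobolev and Hölder balls without knowledge of $\nu$. He proved a matching lower bound for Sobolev balls and conjectured one for Hölder balls. His upper bound rests on Jackson's theorem and on exact formulas for Legendre coefficients and for products of factorial powers. His lower bound invokes the inequalities of Bernstein and Nikolskii and a testing lemma of Zhang.

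Loh and Zhang (1997) continued the study of polynomial estimators. Roueff and Rydén (2005), whose work is the closest to ours, simplified and extended these results within a general theory of projection estimators. They work with classes defined by rates of approximation, and for some of these they obtain asymptotic efficiency. To reach smoothness classes they use the weighted approximation theory of Ditzian and Totik (1987), and their lower bound requires a comparison of the supremum and $L^2$ norms of weighted polynomials. Rebafka and Roueff (2015) carried the method over to other mixtures. For the related problem of pointwise estimation in binomial mixtures, Lee and Kennedy (2026) obtained Hölder lower bounds through derivative estimates for weighted sums of Legendre polynomials.

Here we prove Hengartner's two theorems, for his estimator and his degree, with two simplifications. First, the exact formulas in the variance calculation are replaced by two uses of the inequality $\binom xj\le2^x$. Second, the polynomial perturbation in the lower bound is replaced by a sum of disjoint bumps. The height, smoothness and $L^2$ norm of such a sum can be read from its coefficients, so no inequality for polynomials is needed. The same construction proves the conjectured Hölder lower bound, of which we know no earlier proof. The only special facts taken without proof are the textbook properties of Legendre polynomials in (4) below, and the lower bound does not use them.

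## 2. The polynomial estimator

The end points $0\le a<b<\infty$ are known. Put $L=b-a$ and let $\|\cdot\|$ be the norm of $L^2[a,b]$. Write $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$. Summing the exponential series in (1) gives

$$E_f\big[(X)_j\,z^X\big]=\int_a^b(zt)^je^{(z-1)t}f(t)\,dt,\qquad z>0. \tag{3}$$

We use this identity at $z=1$ and $z=2$.

### 2.1. *Unbiased estimates of the coefficients*

Let $w(t)=(t-a)(b-t)$. The normalized Legendre polynomials $q_k(t)=\sum_{j\le k}c_{k,j}t^j$, $k\ge0$, form an orthonormal basis of $L^2[a,b]$. With a suitable choice of signs, they satisfy Rodrigues' formula and Legendre's equation [Szegő (1975), Chapter IV]:

$$q_k=\sqrt{\frac{2k+1}{L}}\;\frac{1}{L^k\,k!}\,\frac{d^k}{dt^k}w^k,\qquad (wq_k')'=-k(k+1)q_k. \tag{4}$$

By (3) at $z=1$, the mean of $(X)_j$ is the $j$th moment of $f$. Hence

$$\hat\beta_k=\frac1n\sum_{i=1}^n\sum_{j=0}^kc_{k,j}(X_i)_j$$

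is unbiased for $\beta_k=\int_a^b fq_k$. Hengartner's estimator is $\hat f_{m,n}=\sum_{k=0}^m\hat\beta_kq_k$.

### 2.2. *Rate of the mean integrated squared error*

Fix $M>0$. For an integer $\nu\ge1$, the Sobolev ball $\mathscr G_{\nu,M}$ consists of the probability densities on $[a,b]$ for which $f^{(\nu-1)}$ is absolutely continuous and

$$\|f^{(\nu)}\|^2\le M.$$

For $\nu=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, the Hölder ball $\mathscr F_{\nu,M}$ consists of the probability densities on $[a,b]$ for which

$$|f^{(r)}(t)-f^{(r)}(s)|\le M|t-s|^\alpha,\qquad s,t\in[a,b].$$

From now on, $\mathscr C$ denotes any one of these balls and $\nu$ its order.

Let $\delta_m(u)$ be the $L^2$ distance from $u$ to the polynomials of degree at most $m$. For $f\in L^2[a,b]$, Parseval's identity gives

$$E_f\|\hat f_{m,n}-f\|^2=\sum_{k=0}^m\operatorname{Var}_f\hat\beta_k+\delta_m(f)^2. \tag{5}$$

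The next two theorems bound the two terms. The second is a classical estimate of Jackson type. Both are proved in the Appendix.

**THEOREM 2.1.** *There is a constant $C\ge1$, depending only on $a$ and $b$, such that for every density $f$ on $[a,b]$ and all $m,n\ge1$,*

$$\sum_{k=0}^m\operatorname{Var}_f\hat\beta_k\le\frac{C^m\,m!}{n}.$$

**THEOREM 2.2.** *There is a constant $K$, depending only on $L$, $\nu$ and $M$, such that $\delta_m(f)\le Km^{-\nu}$ for all $f\in\mathscr C$ and all integers $m\ge2\nu$.*

Together they give the upper bound.

**THEOREM 2.3.** *Let $m(n)$ be integers with $\kappa\ell_n\le m(n)\le\ell_n+1$ for some fixed $\kappa>0$ and all large $n$. Then*

$$\sup_{f\in\mathscr C}E_f\|\hat f_{m(n),n}-f\|^2=O(\ell_n^{-2\nu}).$$

REMARKS.

1. The degree $\ell_n$, rounded in either direction, is allowed. It involves neither $\nu$ nor $M$, so one estimator attains the rate on every ball of both families.
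2. Bounding the variance by the size of the coefficients times the size of the moments is the plan of Hengartner (1997); see also Rebafka and Roueff (2015, Theorem 1). Our change lies in how the two factors are estimated. Ali (2026) obtains a variance bound of the same form for a functional of a bivariate Poisson mixture.

PROOF. Write $m=m(n)$. For large $n$ we have $m\le2\ell_n$ and $m-1\le\ell_n$. Since $m!\le m^{m-1}$, (2) gives

$$\frac{C^mm!}{n}\le\frac{C\,(2C\ell_n)^{\ell_n}}{(\log n)^{\ell_n}}=C\left(\frac{2C}{\log\log n}\right)^{\ell_n}=O(2^{-\ell_n}).$$

So the first term of (5) is $o(\ell_n^{-2\nu})$, uniformly in $f$. The second is at most $K^2(\kappa\ell_n)^{-2\nu}$. □

## 3. Optimality of the rate

No estimator converges faster, on either kind of ball.

**THEOREM 3.1.** *Let $M>0$, and let $\mathscr C$ be $\mathscr G_{\nu,M}$ with $\nu\ge1$ an integer, or $\mathscr F_{\nu,M}$ with $\nu>0$. There is a constant $c>0$, depending only on $L$, $\nu$ and $M$, such that all estimators $\tilde f_n=\tilde f_n(X_1,\dots,X_n)$ satisfy*

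$$\liminf_{n\to\infty}\;\sup_{f\in\mathscr C}P_f\big[\|\tilde f_n-f\|^2>c\,\ell_n^{-2\nu}\big]\ge\frac12 .$$

REMARKS.

1. By Markov's inequality and Theorem 2.3, the minimax MISE over $\mathscr C$ is therefore of exact order $\ell_n^{-2\nu}$.
2. We keep Hengartner's idea of matching the first $m$ mixture probabilities, with $m$ likely to exceed every observation. The symmetric two-point comparison at the end of the proof follows Roueff and Rydén (2005, Proposition 1). The difference from those proofs is the choice of the two densities.

The heights of the bumps come from a classical fact of linear algebra. It underlies the computation of widths of finite-dimensional balls by Pietsch (1974) and Stesin (1975). Passing from vectors to smooth functions through disjoint bumps is also a standard device; see Pinkus (1985) for widths and Tsybakov (2009, Chapter 2) for minimax bounds.

**LEMMA 3.2.** *Any system of $N$ homogeneous linear equations in $2N$ real unknowns has a solution in $[-1,1]^{2N}$ with at least $N$ coordinates equal to $\pm1$.*

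PROOF. Among the solutions in the cube, which include $0$, choose $\theta$ with the most coordinates equal to $\pm1$. Suppose that more than $N$ of its coordinates lie in $(-1,1)$. Then the system has a nonzero solution $v$ supported on those coordinates. Moving from $\theta$ along $v$ until one of them first reaches $\pm1$ contradicts the choice of $\theta$. □

PROOF OF THEOREM 3.1. Write $\nu=r+\alpha$ as before, with $\alpha=1$ in the Sobolev case. Fix a nonzero $C^\infty$ function $\phi$, supported in $(0,1)$, with $|\phi^{(i)}|\le1$ for $0\le i\le r+1$. Set

$$m=\lceil2\ell_n\rceil,\qquad N=m+1,\qquad h=\frac{L}{2N},\qquad\varepsilon=\min\Big\{\frac M2,\sqrt{\frac ML}\Big\},$$

and define

$$G(x)=\sum_{j=0}^{2N-1}\theta_j\,\phi(x-j),\qquad g(t)=\varepsilon h^\nu\,G\Big(\frac{t-a}{h}\Big).$$

The conditions

$$\int_a^bg=0,\qquad\pi_0(g)=\dots=\pi_{m-1}(g)=0 \tag{6}$$

are $N$ homogeneous linear equations in $\theta$. Take the solution given by Lemma 3.2, and let $f_\pm=1/L\pm g$ on $[a,b]$.

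*Both functions belong to $\mathscr C$ for large $n$.* The bumps have disjoint supports, so $|G^{(i)}|\le1$ for $0\le i\le r+1$. In particular $|g|\le\varepsilon h^\nu\to0$, and by (6) the functions $f_\pm$ are probability densities for large $n$. In the Sobolev case, $|g^{(\nu)}|\le\varepsilon$ gives $\|g^{(\nu)}\|^2\le M$. In the Hölder case,

$$|G^{(r)}(x)-G^{(r)}(y)|\le\min\{2,|x-y|\}\le2|x-y|^\alpha,$$

and rescaling gives $|g^{(r)}(t)-g^{(r)}(s)|\le2\varepsilon|t-s|^\alpha\le M|t-s|^\alpha$.

*They are far apart.* Since $\sum_j\theta_j^2\ge N$, $Nh=L/2$ and $h\sim L/(4\ell_n)$, there is a $c>0$ such that, for large $n$,

$$\|g\|^2=\varepsilon^2h^{2\nu+1}\sum_j\theta_j^2\int_0^1\phi^2\;\ge\;\frac{\varepsilon^2L}{2}\,h^{2\nu}\int_0^1\phi^2\;>\;c\,\ell_n^{-2\nu}. \tag{7}$$

*The sample does not distinguish them.* Let $A=\{\max_iX_i<m\}$. By (6), the laws $P_{f_+}$ and $P_{f_-}$ of the sample agree on all subsets of $A$. By Markov's inequality and (3), $P_{f_+}[X\ge m]\le E_{f_+}[(X)_m]/m!\le b^m/m!$. Using $m!\ge(m/e)^m$ and $n\le(\log n)^{m/2}$, which follows from (2), we get

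$$1-P_{f_+}[A]\le\frac{n\,b^m}{m!}\le\left(\frac{eb\sqrt{\log n}}{m}\right)^m\longrightarrow0 .$$

Because $\|f_+-f_-\|=2\|g\|$, at least one of the two events $D_\pm=\{\|\tilde f_n-f_\pm\|\ge\|g\|\}$ always occurs. Therefore

$$P_{f_+}[D_+]+P_{f_-}[D_-]\ge P_{f_+}[D_+\cap A]+P_{f_+}[D_-\cap A]\ge P_{f_+}[A]\longrightarrow1 .$$

The larger term on the left is at least $1/2-o(1)$, and (7) completes the proof. □

For Sobolev balls alone, even Lemma 3.2 can be omitted. Take any nonzero solution of (6), scaled so that $\sum_j\theta_j^2=N$. Then (7) still holds, $\|g^{(\nu)}\|^2\le\varepsilon^2Nh\le M$, and $|g|\le\varepsilon h^\nu\sqrt N\to0$ because $\nu\ge1$.

## APPENDIX

**Proof of Theorem 2.1.** We have $(X)_j=j!\binom Xj\le j!\,2^X$. Applying this to one factor of $(X)_j^2$ and using (3) at $z=2$ gives, for $j\le m$,

$$E_f\big[(X)_j^2\big]\le j!\,E_f\big[(X)_j2^X\big]\le j!\,(2b)^je^b\le m!\,(1+2b)^me^b. \tag{8}$$

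The absolute values of the coefficients of $w^k$ sum to at most $(1+a)^k(1+b)^k$. The operator $(1/k!)\,d^k/dt^k$ sends $t^i$ to $\binom ikt^{i-k}$, and $\binom ik\le2^i\le4^k$ for $i\le2k$. So Rodrigues' formula in (4) gives

$$\sum_j|c_{k,j}|\le\sqrt{\frac{2k+1}{L}}\,B^k,\qquad B=\frac{4(1+a)(1+b)}{L}\ge1. \tag{9}$$

By Minkowski's inequality, (8) and (9),

$$n\sum_{k=0}^m\operatorname{Var}_f\hat\beta_k\le\sum_{k=0}^mE_f\Big[\Big(\sum_jc_{k,j}(X)_j\Big)^2\Big]\le\frac{(m+1)^2}{L}\,B^{2m}\,m!\,(1+2b)^me^b .$$

Since $(m+1)^2\le4^m$ and $e^b\ge L$, we may take $C=4e^b(1+2b)B^2/L$. □

**Proof of Theorem 2.2.** We use the standard method based on Legendre's equation; compare Canuto and Quarteroni (1982). Let $u$ be absolutely continuous with $u'\in L^2[a,b]$. Since $w(a)=w(b)=0$, integration by parts and (4) give

$$\int_a^b wu'q_k'=k(k+1)\int_a^b uq_k.$$

Taking $u=q_j$ shows that the functions $q_k'/\sqrt{k(k+1)}$, $k\ge1$, are orthonormal for the weight $w$. Bessel's inequality for $u'$ in this system reads

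$$\sum_{k\ge1}k(k+1)\Big(\int_a^b uq_k\Big)^2\le\int_a^b w\,(u')^2\le L^2\|u'\|^2 .$$

Keeping the terms with $k>m$ gives $\delta_m(u)\le(L/m)\|u'\|$ for $m\ge1$. Subtracting a polynomial of degree at most $m$ from $u$ does not change $\delta_m(u)$, so

$$\delta_m(u)\le\frac Lm\,\delta_{m-1}(u')\le\frac Lm\,\|u'\|. \tag{10}$$

Let $m\ge2\nu$. For $f\in\mathscr G_{\nu,M}$, applying (10) $\nu$ times gives $\delta_m(f)\le\sqrt M\,(2L/m)^\nu$.

For $f\in\mathscr F_{\nu,M}$, applying it $r$ times gives $\delta_m(f)\le(2L/m)^r\delta_{m-r}(f^{(r)})$. Put $\eta=L/(m-r)\le2L/m$, and let $u$ be the piecewise linear interpolant of $f^{(r)}$ at $a,a+\eta,\dots,b$. Then $|f^{(r)}-u|\le M\eta^\alpha$, and $|u'|\le M\eta^{\alpha-1}$ between the nodes. By (10),

$$\delta_{m-r}(f^{(r)})\le\|f^{(r)}-u\|+\eta\|u'\|\le2M\sqrt L\,\eta^\alpha .$$

Hence $\delta_m(f)\le2M\sqrt L\,(2L/m)^\nu$. □
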